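# Two-Player Equilibria in Academic Collaboration: A Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Muthukrishnan, Thompson and Cormode model coauthorship as a repeated game in which researchers reinvest their h-index in new papers. Their main theorem concerns two researchers with the same initial h-profile. It says that pooling all effort in one joint paper every year is an equilibrium. It also says that every equilibrium produces, each year, either one such paper or two equal joint papers, and that this condition is not sufficient. We give a short, complete proof of all three claims by counting the years needed to reach each h-index. By a separate argument, we also prove their theorem that perfect matchings are equilibria of the static multi-player game, again for a common initial h-profile.

## 1. Introduction

Two coauthors can put a year's effort into one strong paper or divide it between two weaker ones. Dividing it may raise their h-index sooner, and a higher h-index gives them more to invest. A strong paper, on the other hand, keeps counting for longer. Can a well-timed division of effort put them ahead for good?

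Ma et al. [4] introduced the *Academic Collaboration (AC) game* to study such questions. Their two-player theorem [4, Theorem 8] is the equilibrium form of their central finding, that researchers have an incentive to collaborate. Its original proof uses two growth-rate estimates, an ordering of citation profiles, and two different comparison lemmas, one of which sets exponential against linear growth.

We prove the same theorem, for any common initial h-profile, with no growth rates and no ordering of profiles. A direct count bounds the time needed to reach h-index $k$. Adding its cases $k=2m+1$ and $k=2m+2$ shows that a disadvantage at $m$ is passed on to one of these two values, and so never disappears. Our contributions are:

- An inequality for the time needed to reach each h-index in the two-player game
- A single comparison lemma that yields all three parts of the two-player theorem
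- As an independent supplement, a full proof of the static matching theorem [4, Theorem 9]

### 1.1 Related Work

The h-index is due to Hirsch [3]. The equilibrium notion of [4] combines a variant of Rubinstein's overtaking criterion [5] with stability in the sense of Gale and Shapley [2]. De Keijzer and Apt [1] study a different way of raising an h-index, by merging papers already written.

The only earlier proof of the two-player theorem that we know is the one in [4], and we borrow three ideas from it. Its Proposition 4 uses a halving recursion to bound the progress of players who always pool. Its Lemma 6 improves a strategy profile by replacing wasteful years. Its Lemma 7 compares the times at which each h-index is reached, counting the years of divided effort in between. What we add is a form of the recursion that applies to arbitrary play, and the comparison drawn from it.

Lemmas 6 and 7 of [4] each leave an induction to the reader, and in both cases the assertion to be proved by induction is false as printed (see Section 4). We use no result of [4] in our proofs.

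## 2. Methodology

We recall the game, and then classify the years of a two-player play.

### 2.1 Preliminaries

A *$k$-paper* is a paper with at least $k$ citations. A researcher's *h-index* is the largest $h$ such that she has at least $h$ $h$-papers. Her *h-profile* is the multiset of her citation counts that are at least her h-index.

A sequence $f_n$ *overtakes* $g_n$ if $\liminf(f_n-g_n)\ge 0$ and $\limsup(f_n-g_n)>0$. For integer sequences, this means that $f_n\ge g_n$ for all large $n$ and $f_n>g_n$ for infinitely many $n$.

### 2.2 The Academic Collaboration Game

Each player starts with finitely many papers. A player who begins a year with h-index $h$ has $h+1$ units of *research potential*. She distributes them in integer amounts among new papers, each having one or two authors. The authors of a paper are those who invest a positive amount in it. The paper immediately receives one citation per unit invested, and none later. A player's utility after year $n$ is her h-index $h_n$.

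A *strategy* is a deterministic rule that chooses an action from the players' current citation records. As in [4], strategy profiles with the same outcome are identified. Records grow every year, so no state recurs, and every feasible sequence of actions is the play of some strategy profile.

A strategy profile is an *equilibrium* if no set of one or two players can change their strategies so that each one's new utility sequence overtakes her old one.

### 2.3 Levels

Suppose there are two players with the same initial h-profile, and let $h_0$ be their initial h-index. The *level* of a year is the larger of the two h-indices at its start. A year of level $i$ produces at most $2i+2$ citations in total. We call the year

- *pooled* if it produces a paper with $2i+2$ citations;
- *split* if it produces two joint papers with $i+1$ citations each;
- *wasteful* otherwise.

Players who both have h-index $i$ can always pool, and they can split exactly when $i\ge1$. A split year is the even division of effort in [4]; when $i+1$ is odd, the players round their halves in opposite directions.

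Following [4], we write $s^*$ for the profile that always pools, and $S^{\{*,\vDash\}}$ for the set of profiles that pool or split every year. Under these profiles the two h-indices stay equal. Such a profile is *tight* if it splits at level $i$ only when the players are at least two $(i+1)$-papers short of h-index $i+1$. In particular, $s^*$ is tight.

| Notation | Description |
|---|---|
| $c_k$ | number of initial $k$-papers of either player, for $k>h_0$ |
| $T_k$ | number of years of level less than $k$ |
| $x_i$ | number of split years of level $i$ |

*Table 1: Notation. A superscript indicates the strategy profile.*

The larger h-index is at least $k$ after year $n$ exactly when $n\ge T_k$. Note that $T_k=0$ for $k\le h_0$, and that $x_0=0$.

A profile *stalls* if some $T_k$ is infinite. No profile in $S^{\{*,\vDash\}}$ stalls, since each of its years of level $i$ gives both players an $(i+1)$-paper.

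## 3. Evaluation

The proof of the main theorem is contained in Section 3.1.

### 3.1 Two-Player Game

Throughout, the two players have the same initial h-profile. We first count $k$-papers.

**Lemma 1.** *Let $k>h_0$ and $m=\lfloor (k-1)/2\rfloor$. Every profile that does not stall satisfies*

$$T_k\;\ge\;T_m+k-c_k+\sum_{i=m}^{k-2}x_i-x_{k-1}.\tag{1}$$

*The inequality is strict if $k=2m+2$ and some year of level $m$ is wasteful. Equality holds if the profile is tight.*

*Proof.* Some player gains at least $k-c_k$ $k$-papers in the first $T_k$ years. Years of level below $m$ give her none, since they produce at most $2m<k$ citations.

Each of the other $T_k-T_m$ years produces at most $2k$ citations. It can give her two $k$-papers only if its level is $k-1$ and both papers have exactly $k$ citations. Neither can then be a solo paper, which would use all her potential, so the year is split. A split year of lower level gives her no $k$-paper. Hence

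$$k-c_k\;\le\;(T_k-T_m)+x_{k-1}-\sum_{i=m}^{k-2}x_i,$$

which is (1). If $k=2m+2$, a wasteful year of level $m$ is counted on the right but produces no $k$-paper, so the inequality is strict.

Under a tight profile, each pooled year of level at least $m$ gives one $k$-paper, so the right side is exactly the number gained. That number is $k-c_k$, because year $T_k$ supplies two $k$-papers only if two are missing. ∎

Next we compare an arbitrary profile with a tight one that splits no more often.

**Lemma 2.** *Let $s$ be a profile that does not stall, and let $r$ be a tight profile with $y_i:=x_i^s-x_i^r\ge0$ for all $i$. Suppose that*

*(i) $s$ has a wasteful year, or some $y_i$ is positive; and*

*(ii) for all large odd $i$ with $y_i>0$, the profile $r$ pools at most once at level $i$.*

*Then, in infinitely many years, both players have a smaller h-index under $s$ than under $r$.*

*Proof.* Let $e_k=T_k^s-T_k^r$. If $e_k>0$, both players are behind under $s$ after year $T_k^r$. Since $T_k^r\to\infty$, it suffices to find infinitely many such $k$.

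Subtracting the equality (1) for $r$ from the inequality (1) for $s$ gives

$$e_k\;\ge\;e_m+\sum_{i=m}^{k-2}y_i-y_{k-1}\qquad\bigl(k>h_0,\ m=\lfloor (k-1)/2\rfloor\bigr).\tag{2}$$

For $m\ge h_0$, add the cases $k=2m+1$ and $k=2m+2$. The terms $y_{2m}$ cancel, and $\sum_{i=m}^{2m-1}y_i\ge y_m$ (also for $m=0$, since $y_0=0$). Therefore

$$L_m:=e_{2m+1}+y_{2m+1}+e_{2m+2}\;\ge\;2(e_m+y_m),\tag{3}$$

with strict inequality if $s$ has a wasteful year of level $m$.

By (i), there is a least level $m\ge h_0$ at which $s$ has a wasteful year or $y_m>0$. All earlier $y_i$ vanish, and $e_k=0$ for $k\le h_0$, so repeated use of (2) gives $e_m\ge0$. Thus $L_m>0$ by (3).

Whenever $L_m>0$, we have $e_j+y_j\ge1$ for $j=2m+1$ or $j=2m+2$, and then $L_j\ge2$ by (3). Hence $L_m\ge2$ for infinitely many $m$.

Take any large such $m$, and put $i=2m+1$. If $y_i=0$, then $e_i+e_{i+1}\ge2$. If $y_i>0$, then by (ii) $r$ spends at most $x_i^r+1$ years at level $i$, while $s$ spends at least $x_i^s$. So $e_{i+1}\ge e_i+y_i-1$, that is, $2e_{i+1}\ge L_m-1>0$. In both cases $e_i$ or $e_{i+1}$ is positive. ∎

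The theorem now follows by choosing $r$.

**Theorem 3** ([4, Theorem 8]). *In the infinite-horizon AC game for two players with the same initial h-profile:*

*(a) every equilibrium belongs to $S^{\{*,\vDash\}}$;*

*(b) $s^*$ is an equilibrium;*

*(c) some member of $S^{\{*,\vDash\}}$ is not an equilibrium.*

*Proof.* A profile that stalls is overtaken by $s^*$ for both players. It is therefore neither an equilibrium nor a profitable deviation from $s^*$, and we consider only profiles $s$ that do not stall.

(a) Define the *repair* $r$ of $s$ as follows. At level $i$, it splits if it has so far split fewer than $x_i^s$ times at that level and at least two $(i+1)$-papers are missing. Otherwise it pools. Then $r$ is tight and, in the notation of Lemma 2, every $y_i\ge0$. If $y_i>0$, then $r$ pools at level $i$ only when one paper is missing, and hence at most once. So (ii) holds, in fact at every level.

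We show by induction that $e_k\ge0$, starting from $e_k=0$ for $k\le h_0$. If $y_{k-1}=0$, then (2) gives $e_k\ge e_m\ge0$. If $y_{k-1}>0$, then $r$ spends at most $x_{k-1}^r+1\le x_{k-1}^s$ years at level $k-1$, so $e_k\ge e_{k-1}\ge0$.

Thus neither player is ever better off under $s$ than under $r$. By Lemma 2, the repair overtakes $s$ for both players whenever (i) holds. In particular, a profile with a wasteful year is not an equilibrium.

(b) For large odd $i$ we have $c_i=c_{i+1}=0$, so equality in (1) gives $T_{i+1}^{s^*}-T_i^{s^*}=1$. Hence $r=s^*$ satisfies (ii). Any $s\ne s^*$ has a wasteful or split year, so (i) holds too. By Lemma 2, neither player's utility under $s$ overtakes her utility under $s^*$.

(c) Take an odd level $i$ at which $s^*$ spends exactly one year. The players begin that year one paper short. Let $s$ split in that year and pool in all others. Then $s\in S^{\{*,\vDash\}}$, its repair is $s^*$, and $y_i=1$. So (i) holds, and by the proof of (a), $s$ is not an equilibrium. ∎

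### 3.2 Multi-Player Game

The static matching theorem is justified in [4] by analogy with Lemma 7 of that paper. Since the proof of that lemma has a gap, we supply a direct argument.

In the *static* game, each player divides her potential among finitely many *projects*, in real fractions that are fixed for all time. Each project has one or two authors and yields one paper per year. Deviations must also be static.

**Theorem 4** ([4, Theorem 9]). *In the infinite-horizon static AC game with a common initial h-profile, suppose the players are perfectly matched and each pair always pools. Then this profile is an equilibrium.*

*Proof.* For a pooling pair, Lemma 1 gives $T_k\le T_m+k$ with $2m<k$, so $T_k\le2k$ by induction. Suppose one or two players deviate profitably. Define a player's *rate* after the deviation as $\gamma=\limsup h_n/n$. Rates are finite, since each player has finitely many projects, and every deviator has $\gamma\ge1/2$.

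The *weight* $w$ of a project is the sum, over its authors, of the fraction invested times the author's rate. Its paper in year $t$ has at most $(w+o(1))t$ citations. Call the project *useful* to an author of rate $\gamma>0$ if $w>\gamma$. Solo projects are never useful.

Along years $n$ with $h_n/n\to\gamma$, a useful project has supplied at most $(1-\gamma/w)n+o(n)$ of her $h_n$-papers, and any other project $o(n)$. So she has $j\ge1$ useful projects, of total weight $W>j\gamma$, and

$$\gamma\;\le\;\sum_{\text{useful}}\Bigl(1-\frac{\gamma}{w}\Bigr)\;\le\;j-\frac{j^2\gamma}{W}\;\le\;\frac{W}{4\gamma}.\tag{4}$$

The last two steps use the Cauchy–Schwarz inequality and completing the square. In particular, every deviator has $W\ge2\gamma$.

Call a deviator *attached* if she has a useful project with a non-deviator. That coauthor must be her original partner, who invests everything in the project. Let $\alpha$ be her own fraction in it, and let $\beta$ be the partner's rate. She coauthors all the partner's new papers, so $\beta\le\gamma$. As $w=\beta+\alpha\gamma>\gamma$, we have $\beta>0$, and (4) for the partner gives $\beta\le\alpha\gamma/w<\alpha$. Hence $\gamma<\alpha(1+\gamma)$, and the weight she contributes to all other projects is

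$$(1-\alpha)\gamma\;<\;\frac{\gamma}{1+\gamma}\;\le\;\frac{2\gamma}{3}.\tag{5}$$

This project is not her only useful one: otherwise $w\ge2\gamma$ would force $\alpha=1$, leaving her utility unchanged.

Every deviator therefore has a useful project with another deviator. So there are two deviators $a_1,a_2$, say with rates $\gamma_1\ge\gamma_2$ and useful weights $W_1,W_2$. There are three cases.

- *$a_1$ is not attached.* Then $2\gamma_1\le W_1\le\gamma_1+\gamma_2\le2\gamma_1$. So $a_1$ has just one useful project, and both deviators invest everything in it. They form a pooling pair and gain nothing.
- *Both are attached.* The original partner of $a_1$ contributes at most $\gamma_1$ to $W_1$, as does $a_1$ herself. Applying (5) to $a_2$ gives $W_1<8\gamma_1/3$. So $a_1$ has exactly two useful projects, and (4) gives $\gamma_1\le2-4\gamma_1/W_1<1/2$.
- *Only $a_1$ is attached.* Then $W_1\le3\gamma_1$, so $\gamma_1\le3/4$ by (4). Applying (5) to $a_1$ gives $W_2<\gamma_2+1/2\le2\gamma_2$.

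Each case is a contradiction. ∎

## 4. Discussion

A small example shows why Lemma 2 promises a lead only in infinitely many years. Start with no papers, and let $s$ split in year 3 and pool in every other year. Both $s$ and $s^*$ are tight, so Lemma 1 gives the following times.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $T_k^{s^*}$ | 1 | 2 | 4 | 5 | 7 | 8 | 11 | 12 |
| $T_k^{s}$ | 1 | 2 | 3 | 6 | 8 | 9 | 10 | 11 |

*Table 2: The effect of a single split.*

The year gained at $k=3$ comes back at $k=7$ and $k=8$. The inequality asserted in the proof of [4, Lemma 7] would give $T_7^{s^*}-T_7^s\le-1$, whereas the difference is $+1$. Inequality (3) allows for such gains, because it requires a disadvantage to pass to only one of two successors.

The proof of [4, Lemma 6] asserts that, from the first change onward, the improved profile is strictly ahead whenever its h-index rises. This fails if players with no papers work alone in year 1 and pool afterward. The improved profile is then $s^*$, and both profiles reach h-index 1 in year 1 and h-index 3 in year 4. By Theorem 3, neither error affects the truth of the two-player theorem.

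Like the theorems of [4], our results assume a common initial h-profile, immediate citations, and at most two authors per paper. We have not treated the dynamic game with more than two players [4, Theorem 10]. There a player can draw on several partners in one year, so the bound of $2i+2$ citations behind Lemma 1 no longer applies.

## References

[1] B. de Keijzer and K. R. Apt. The H-index can be easily manipulated. arXiv:1304.2557, 2013.

[2] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *The American Mathematical Monthly*, 69(1):9–15, 1962.

[3] J. E. Hirsch. An index to quantify an individual's scientific research output. *Proceedings of the National Academy of Sciences*, 102(46):16569–16572, 2005.

[4] Q. Ma, S. Muthukrishnan, B. Thompson, and G. Cormode. Modeling collaboration in academia: A game theoretic approach. In *WWW Workshop on Big Scholarly Data*, 2014. arXiv:1407.2220.

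[5] A. Rubinstein. Equilibrium in supergames with the overtaking criterion. *Journal of Economic Theory*, 21(1):1–9, 1979.
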